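\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{open}[theorem]{Open Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ENVY}{\mathrm{ENVY}}

\title{Fair Allocation of Improvements\\ When No Two Owners Want to Swap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Reconstruct and Divide project, each of $n$ homeowners exchanges an old apartment for a new apartment and a payment, and compares her improvement with those of her neighbors. Klein Elmalem, Gonen and Segal-Halevi showed that envy may be unavoidable, and asked whether the maximum envy can be minimized in polynomial time.

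We study this question for quasilinear owners whose old allocation is \emph{swap-stable}: no two of them could both gain by trading their old apartments with a side payment. Under this assumption, we give a polynomial-time algorithm that approximates the minimum envy within a factor $O(n\log n)$. In particular, it finds an envy-free allocation whenever one exists. If an $\varepsilon$ fraction of the owners may be left out, the factor for the others drops to $O(\varepsilon^{-1}\log n)$. The algorithm allows surplus apartments and arbitrary restrictions on who may receive which apartment. It combines a new relaxation and rounding argument with the recent polynomial-time algorithm for fixed points of nonexpansive maps.

The factor is nearly optimal. For every fixed $\gamma>0$, approximation within $n^{1-\gamma}$ is NP-hard, even if there are no surplus apartments or restrictions and every owner ranks her own old apartment first. The exponent in the trade-off with the number of owners left out is optimal as well, unless $\mathrm{P}=\mathrm{NP}$.
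\end{abstract}

\section{Introduction}

When an aging building is torn down and replaced, its owners must agree on who moves into which new apartment. Klein Elmalem, Gonen and Segal-Halevi \cite{KGS} call this process \emph{Reconstruct and Divide}. They observe that disputes in such projects are about \emph{improvements}. An owner measures what she receives against what she gave up, and she measures her neighbors in the same way.

Without old apartments this is rent division, where every assignment of maximum total value can be made envy-free by payments \cite{Aragones,HRS}. With old apartments an envy-free allocation may not exist \cite[Example 3.3]{KGS}. When one does exist, maximizing the total value may miss it.

\begin{example}\label{ex:intro}
Each of two owners values her own old apartment at $5$ and her neighbor's at $4$. Three new apartments are built, and one of them will be sold. Both owners value $a_1$ and $a_2$ at $10$. Apartment $a_3$ is worth $9$ to owner 1 and $6$ to owner 2.

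If $a_1$ and $a_2$ are assigned, the two owners' envies toward each other sum to $2$ under all payments. Suppose instead that owner 1 receives $a_3$, owner 2 receives $a_1$, and owner 2 pays one unit to owner 1. Owner 1 then puts both improvements at $5$. Owner 2 puts her own at $4$ and her neighbor's at $3$. Nobody is envious.
\end{example}

For a given assignment, the best payments are found by a cycle-mean computation \cite[Lemma 3.7]{KGS}. The main problem left open in \cite[Open Question 3.8]{KGS} is how to choose the assignment.

Our starting point is that the old allocation has a history. People chose their homes, and neighbors who would both profit from an exchange have had years to make it. We call the old allocation \emph{swap-stable} if no two owners could both gain by trading their old apartments with a side payment. The condition can be checked in $O(n^2)$ comparisons. It holds in each of the following situations:
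\begin{itemize}
\item the owners agree on the values of the old apartments, as in rent division;
\item the old allocation is supported by market-clearing prices;
\item every owner ranks her own old apartment first, as in Example~\ref{ex:intro} and in the non-existence example of \cite{KGS}.
\end{itemize}
Swap-stability does not guarantee that envy can be eliminated. We show that it lets us decide efficiently whether it can, and we determine, up to lower-order factors, how well the unavoidable envy can be approximated.

\subsection{Our Results}

Utilities are quasilinear, improvements are measured by differences, and individual payments are not bounded. We write $\OPT$ for the smallest possible maximum envy of an allocation that serves all $n$ owners. Logarithms are to base $2$.

\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time algorithm with the following guarantee. Its input is a swap-stable instance with rational valuations, possibly with surplus apartments and eligibility restrictions, and an integer $k\in\{1,\dots,n\}$. It returns an allocation that leaves out fewer than $k$ owners, and in which the envy among the served owners is at most
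\[
28\cdot\frac{n}{k}\cdot\log n\cdot\OPT .
\]
In particular, for $k=1$ it serves everyone, and its output is envy-free whenever an envy-free allocation exists.
\end{theorem}

With $k=\lceil\varepsilon n\rceil$, all but an $\varepsilon$ fraction of the owners are served, with envy $O(\varepsilon^{-1}\log n)\cdot\OPT$. This is relevant when a few owners can be bought out. The theorem promises nothing to the owners who are left out.

In Section~\ref{sec:structure} we explain the role of swap-stability. It is exactly the condition under which envy-free utility vectors are closed under coordinatewise maximum, for every new building and all eligibility restrictions. If it holds strictly and there are no surplus apartments, there is at most one envy-free assignment, and one small linear program finds it.

In Section~\ref{sec:algorithm} we prove Theorem~\ref{thm:main}. Once some envy is tolerated, closure under maximum fails, because two solutions may compete for an apartment. We therefore exponentiate the utilities and \emph{add} fractional solutions. Swap-stability implies that the normalized sum overbooks each apartment only slightly, however many solutions are added.

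In Section~\ref{sec:hardness} we prove a nearly matching lower bound (Theorem~\ref{thm:hard}). For fixed rational $\alpha\ge0$ and $\gamma>0$ with $\alpha+\gamma<1$, it is NP-hard to attain the factor $n^{1-\alpha-\gamma}$ while leaving out fewer than $n^\alpha$ owners. Theorem~\ref{thm:main} attains $O(n^{1-\alpha}\log n)$. The lower bound holds in the original model of \cite{KGS}, even when every owner ranks her own old apartment first. Hence their open question has a negative answer on this domain, unless $\mathrm{P}=\mathrm{NP}$.

\subsection{Related Work}

The closest work is \cite{KGS}. It extends the envy-graph method of Aragones \cite{Aragones} and of Halpern and Shah \cite{HS} to improvements, and it also treats proportionality and manipulation. Its sufficient condition for envy-freeness is that no reassignment of the old apartments lowers their total value. We know of no earlier multiplicative guarantee for the minimum envy in this model.

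House allocation with surplus houses has been studied without endowments. In the absence of money, Gan, Suksompong and Voudouris \cite{GSV} decide envy-freeness in polynomial time, and Madathil, Misra and Sethia \cite{MMS} study envy minimization. With money, envy can always be eliminated, but minimizing the subsidy is NP-hard \cite{Choo}, even for binary utilities \cite{DLWZ}. With unequal entitlements, existence can fail again \cite{Dai}. Table~\ref{tab:related} compares the settings closest to ours.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{lXX}
\toprule
Reference & Setting & Main result on envy\\
\midrule
\cite{Aragones,HRS} & Payments, no old apartments & An envy-free allocation always exists.\\
\cite{GSV} & No payments, no old apartments & Existence is decidable in polynomial time.\\
\cite{KGS} & Payments, arbitrary old apartments & Optimal payments for a given assignment.\\
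This paper & Payments, swap-stable old apartments & Existence is decidable in polynomial time; factor $O(n\log n)$; hardness of $n^{1-\gamma}$.\\
\bottomrule
\end{tabularx}
\caption{Envy when every agent receives one item.}\label{tab:related}
\end{table}

Our proofs borrow several ideas. The closure argument follows the lattice theorems for assignment markets \cite{SS,DG}. The linear program in Section~\ref{sec:structure} is modeled on the one for popular mixed matchings \cite{KMN}. Constraints that are preserved by maxima and translations are closely tied to mean-payoff games \cite{MSS,BNR,AM,AGG}, and exponentiation is a known way of turning them into linear inequalities with very large coefficients \cite{Schewe,ABGJ}. The form of our trade-off was suggested by the exponential-shift clustering of Miller, Peng and Xu \cite{MPX}.

Finally, we use as a black box the polynomial-time algorithm for approximate fixed points of maps that are nonexpansive in the maximum norm. It comes from the price search of OpenAI \cite{OpenAI}; see Fearnley \cite{Fearnley} and Lu, Xiao and Fang \cite{LXF}. Our contribution to the algorithm is the construction of a suitable map and the rounding of its approximate fixed points. A tool of this strength is needed, since Theorem~\ref{thm:main} itself yields a polynomial-time algorithm for mean-payoff games (Proposition~\ref{prop:mpg}).

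\section{Preliminaries}\label{sec:prelim}

\paragraph{Owners and apartments.}
The set of owners is $N=\{1,\dots,n\}$, with $n\ge2$. Owner $i$ has an old apartment $o_i$. The set of new apartments is $M$, with $|M|=m\ge n$. Owner $i$ assigns a nonnegative value $v_i(\cdot)$ to every old and new apartment. In computational statements these values are rational and written in binary.

A set $E\subseteq N\times M$ lists the \emph{eligible} pairs. For example, it may forbid moving an owner to a smaller apartment. We assume that $E$ contains a matching that covers $N$. An instance is \emph{basic} if $m=n$ and $E=N\times M$. This is the model of \cite{KGS}.

\paragraph{Allocations and envy.}
An \emph{assignment} gives distinct eligible apartments $A_j$ to the owners $j$ in a set $S\subseteq N$. These owners are \emph{served}, and the rest are \emph{left out}. An \emph{allocation} also gives each served owner a payment $p_j\in\R$. It is \emph{complete} if $S=N$. We describe it by the pair $(A,u)$, where $u_j=v_j(A_j)+p_j$.

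Define
\[
e_{ij}:=v_i(o_i)-v_i(o_j),\qquad
c_{ij}^a:=v_i(a)-v_j(a)+e_{ij},\qquad
h_{ij}^a(u):=c_{ij}^a+u_j-u_i .
\]
The envy of $i$ toward $j$ is the difference between their improvements, as $i$ sees them:
\[
\bigl(v_i(A_j)+p_j-v_i(o_j)\bigr)-\bigl(v_i(A_i)+p_i-v_i(o_i)\bigr)=h_{ij}^{A_j}(u).
\]
The \emph{envy} of the allocation is $\ENVY(A,u):=\max_{i,j\in S}h_{ij}^{A_j}(u)$. It is nonnegative, since $i=j$ is allowed. Its minimum over complete allocations is $\OPT$. A complete allocation with zero envy is \emph{envy-free (EF)}.

Adding the same amount to all payments changes no envy. The payments can therefore be balanced at the end, or made to sum to the proceeds from the surplus apartments. We ignore their sum from now on.

\begin{definition}
An instance is \emph{swap-stable} if $e_{ij}+e_{ji}\ge0$ for all $i\ne j$. It is \emph{strictly} swap-stable if all these inequalities are strict. It is \emph{attached} if $e_{ij}\ge0$ for all $i,j$.
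\end{definition}

Attached instances are swap-stable. We use swap-stability in the form
\begin{equation}\label{eq:swap}
c_{ij}^a+c_{ji}^a\ge0\qquad\text{for all } i,j\in N,\ a\in M,
\end{equation}
which holds because the left-hand side equals $e_{ij}+e_{ji}$.

\paragraph{Two known results.}

\begin{lemma}[{\cite[Lemma 3.7]{KGS}, using \cite{Karp}}]\label{lem:macc}
Fix an assignment $A$, and give each arc $(i,j)$ between served owners the cost $c_{ij}^{A_j}$. Then $\min_u\ENVY(A,u)$ is the larger of $0$ and the maximum average cost of a directed cycle. A minimizing $u$ can be found in polynomial time.
\end{lemma}

In particular, if all $c_{ij}^a$ are integers, this minimum is a fraction with denominator at most $n$.

A map $f$ is \emph{nonexpansive} if $\|f(x)-f(x')\|_\infty\le\|x-x'\|_\infty$ for all $x,x'$.

\begin{theorem}[{\cite[Lemma 4]{LXF}, based on \cite{OpenAI}; see also \cite[Theorem 4.1]{Fearnley}}]\label{thm:fixed}
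Let $f:[-1,1]^n\to[-1,1]^n$ be nonexpansive, and suppose that an oracle approximates $f$ at dyadic points to any requested accuracy. A deterministic algorithm finds a dyadic point $x$ with $\|f(x)-x\|_\infty\le2^{-q}$ in time polynomial in $n$ and $q$. Its queries and the requested accuracies have polynomially many bits.
\end{theorem}

\section{Swap-Stable Endowments}\label{sec:structure}

We first show that under swap-stability any two EF allocations can be merged, with every owner keeping the outcome she prefers. No weaker condition on the old apartments guarantees this.

\begin{proposition}\label{prop:max}
Fix the values of the old apartments. The following are equivalent:
\begin{enumerate}
\item[(a)] They are swap-stable.
\item[(b)] For every choice of new apartments, their values and the set $E$, the utility vectors of EF allocations are closed under coordinatewise maximum.
\end{enumerate}
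\end{proposition}

\begin{proof}
$(a)\Rightarrow(b)$: Let $(A,u)$ and $(A',u')$ be EF. Give owner $j$ the apartment $A_j$ if $u_j\ge u'_j$, and $A'_j$ otherwise. Suppose that an apartment $a$ is given twice. Then $a=A_j=A'_i$ with $u_j\ge u'_j$ and $u'_i>u_i$, so
\[
0\ge h_{ij}^a(u)+h_{ji}^a(u')=(c_{ij}^a+c_{ji}^a)+(u_j-u'_j)+(u'_i-u_i)>0,
\]
a contradiction. Now use the utility vector $\max(u,u')$. Each owner $j$ has the apartment and the utility she had in one of the two allocations, and every other owner has at least her utility from that allocation. Hence nobody envies $j$.

$(b)\Rightarrow(a)$: Suppose that $g:=-(e_{12}+e_{21})>0$. Let $M=\{a_0,a_1,\dots,a_n\}$. Each owner $j$ is eligible for $a_j$, and owners 1 and 2 are also eligible for $a_0$. For a large number $V$, owner 1 values $a_0,a_1,a_2$ at $V,V-g,V+g$, and owner 2 values all three at $V$. Each other owner $j$ values $a_j$ at $V$. All remaining values of new apartments are $0$.

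Consider the two comparisons between owners 1 and 2. If they receive $(a_0,a_2)$, envy-freeness forces $u_1-u_2=e_{12}+g$. If they receive $(a_1,a_0)$, it forces $u_1-u_2=e_{12}$. If they receive $(a_1,a_2)$, it is impossible. For large $V$, both $(e_{12}+g,0,0,\dots,0)$ and $(e_{12}+g/2,g/2,0,\dots,0)$ are EF utility vectors. Their maximum has $u_1-u_2=e_{12}+g/2$, so it is not one.
\end{proof}

If there are no ties and no surplus apartments, exact envy-freeness has a short solution.

\begin{proposition}\label{prop:lp}
In a strictly swap-stable instance with $m=n$, at most one assignment can be made EF. If it exists, its permutation matrix is the only doubly stochastic matrix $x$ supported on $E$ for which some $\mu\in\R^N$ and $\pi\in\R^M$ satisfy
\[
\sum_j c_{ij}^a x_{ja}\le\mu_i+\pi_a\quad\text{for all } i,a,
\qquad\qquad \sum_i\mu_i+\sum_a\pi_a=0 .
\]
\end{proposition}

\begin{proof}
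Let $(A,u)$ be EF. The matrix of $A$ is feasible, with $\mu=u$ and $\pi_{A_j}=-u_j$.

Let $x$ be any feasible matrix. Summing its constraints over the pairs $(i,A_i)$ gives $\sum_{i,j}c_{ij}^{A_i}x_{jA_i}\le0$. Envy-freeness says that $c_{ji}^{A_i}\le u_j-u_i$. As $x$ is doubly stochastic, this gives $\sum_{i,j}c_{ji}^{A_i}x_{jA_i}\le0$. Adding the two inequalities, we get
\[
\sum_{i\ne j}(e_{ij}+e_{ji})\,x_{jA_i}\le0 .
\]
Hence $x_{jA_i}=0$ for all $i\ne j$, and $x$ is the matrix of $A$.
\end{proof}

This argument says nothing when $\OPT>0$, and it breaks down with ties or surplus apartments. The next section handles all three cases.

\section{Minimizing Envy}\label{sec:algorithm}

The proof of Theorem~\ref{thm:main} uses only two properties of the numbers $c_{ij}^a$: inequality \eqref{eq:swap}, and $c_{jj}^a=0$.

Fix $k$ and a rational guess $z>0$ for $\OPT$. Until Section~\ref{sec:assemble}, we choose the unit of money so that
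\[
z=\frac{k}{2n}\le\frac12 .
\]
We also put $r:=\lceil\log(8n^2)\rceil$ and $\delta:=2^{-r}\le1/(8n^2)$. For $u\in\R^N$, define the bipartite graph
\[
H(u):=\{(j,a)\in E:\ h_{ij}^a(u)\le r+1\text{ for all } i\in N\}.
\]
Any matching in $H(u)$, together with $u$, is an allocation with envy at most $r+1$. Assuming that $\OPT\le z$, we will find a vector $u$ for which $H(u)$ has a matching of size greater than $n-k$.

\subsection{An exponential relaxation}

Define positive coefficients
\[
K_{ij}^a(u):=2^{\,h_{ij}^a(u)-z}\quad(i\ne j),\qquad
K_{jj}^a(u):=1,\qquad
L_{ja}(u):=\max_{i\in N}K_{ij}^a(u)\ge1 .
\]
For a nonnegative matrix $x=(x_{ja})$ supported on $E$, write $y_i(x):=\delta+\sum_a x_{ia}$. Let $P(u)$ be the set of such matrices that satisfy
\begin{align}
\sum_{j}K_{ij}^a(u)\,x_{ja}&\le y_i(x) &&\text{for all } i\in N,\ a\in M,\label{eq:P1}\\
\sum_{a}L_{ja}(u)\,x_{ja}&\le 1-\delta &&\text{for all } j\in N.\label{eq:P2}
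\end{align}
This is a polytope that contains $0$, and $\delta\le y_i(x)\le1$ on it. Define $F:\R^N\to\R^N$ by
\[
F_t(u):=u_t+\log\max_{x\in P(u)}y_t(x)\qquad(t\in N).
\]

One should think of $u$ as a ceiling on the utilities. A complete allocation $(A,u')$ with $u'\le u$ and envy at most $z$ is represented in $P(u)$ by the entries $x_{jA_j}=(1-\delta)2^{u'_j-u_j}$. Constraint \eqref{eq:P1} bounds the envy of $i$ toward whoever holds $a$. We may sum over $j$ there because $a$ has at most one holder. Thus $F_t(u)$ is an upper bound on the utility that $t$ can have in such an allocation.

\begin{lemma}\label{lem:F}
\begin{enumerate}
\item[(a)] The map $F$ is monotone, and $F(u+s\one)=F(u)+s\one$ for all $s\in\R$. Consequently, $F$ is nonexpansive.
\item[(b)] If $(A,u)$ is a complete allocation with envy at most $z$, then $F(u)=u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The coefficients depend only on differences of utilities, which gives the translation property. For monotonicity, let $u'\ge u$ and $x\in P(u)$. Put $\lambda_j=2^{u_j-u'_j}\le1$ and $x'_{ja}=\lambda_jx_{ja}$. For all $i,j,a$, including $i=j$,
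\[
K_{ij}^a(u')\,x'_{ja}=\lambda_i\,K_{ij}^a(u)\,x_{ja}
\qquad\text{and}\qquad
y_i(x')\ge\lambda_i\,y_i(x).
\]
These relations give \eqref{eq:P1} for $x'$ at $u'$. Taking the maximum over $i$ in the first one gives $L_{ja}(u')x'_{ja}\le L_{ja}(u)x_{ja}$, and hence \eqref{eq:P2}. So $x'\in P(u')$, and
\[
F_t(u')\ge u'_t+\log\bigl(\lambda_t y_t(x)\bigr)=u_t+\log y_t(x).
\]
Maximizing over $x$ shows that $F(u')\ge F(u)$.

Now let $u,u'$ be arbitrary and $s=\|u-u'\|_\infty$. Applying $F$ to $u-s\one\le u'\le u+s\one$ gives $\|F(u)-F(u')\|_\infty\le s$.

(b) Set $x_{jA_j}=1-\delta$ for all $j$, and set the other entries to $0$. Then $y_i(x)=1$ for all $i$. All coefficients $K_{ij}^{A_j}(u)$ are at most $1$, and each apartment has at most one holder. Hence $x\in P(u)$.
\end{proof}

\subsection{From the relaxation to an assignment}

The next lemma is an approximate converse of Lemma~\ref{lem:F}(b). It is the only step of the algorithm that uses swap-stability.

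\begin{lemma}\label{lem:round}
If $F(u)\ge u-\one$, then $H(u)$ has a matching of size greater than $n-k$.
\end{lemma}

\begin{proof}
We omit the argument $u$ of $K$ and $L$. For every owner $t$, choose $x^t\in P(u)$ with $y_t(x^t)\ge1/2$. Put
\[
X:=\sum_t x^t,\qquad Y_i:=\sum_t y_i(x^t)=n\delta+\sum_aX_{ia}\ \ge\ \frac12 .
\]
Summing \eqref{eq:P1} and \eqref{eq:P2} over $t$ gives
\begin{equation}\label{eq:sum}
\sum_jK_{ij}^aX_{ja}\le Y_i,\qquad\qquad \sum_aL_{ja}X_{ja}\le n .
\end{equation}
Let $s_{ja}:=X_{ja}/Y_j$. We regard $s_{ja}$ as the share of owner $j$ in apartment $a$. The shares of each owner sum to at most $1$.

\emph{No apartment is overbooked by more than a factor $2^z$.} Fix $a$, and let $T=\sum_js_{ja}$. Multiply the first inequality in \eqref{eq:sum} by $s_{ia}/Y_i$ and sum over $i$:
\begin{equation}\label{eq:quad}
\sum_{i,j}K_{ij}^a\,\frac{Y_j}{Y_i}\,s_{ia}s_{ja}\le T .
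\end{equation}
For $i\ne j$, inequality \eqref{eq:swap} gives $K_{ij}^aK_{ji}^a=2^{c_{ij}^a+c_{ji}^a-2z}\ge2^{-2z}$. By the inequality of arithmetic and geometric means,
\[
K_{ij}^a\frac{Y_j}{Y_i}+K_{ji}^a\frac{Y_i}{Y_j}\ge2\cdot2^{-z}.
\]
The diagonal coefficients in \eqref{eq:quad} equal $1\ge2^{-z}$. So the left-hand side of \eqref{eq:quad} is at least $2^{-z}T^2$, and $T\le2^z$.

\emph{Every owner has almost a full share in $H(u)$.} If $(j,a)\in E\setminus H(u)$, then $L_{ja}>2^{r+1-z}\ge1/\delta$. By the second inequality in \eqref{eq:sum}, the entries $X_{ja}$ of such pairs sum to at most $n\delta$ for each $j$. Therefore
\[
\sum_{a:\,(j,a)\in H(u)}s_{ja}\ \ge\ \frac{Y_j-2n\delta}{Y_j}\ \ge\ 1-4n\delta\ \ge\ 1-\frac1{2n}.
\]

It follows that the numbers $2^{-z}s_{ja}$, restricted to $H(u)$, form a fractional matching of size at least
\[
2^{-z}\Bigl(n-\frac12\Bigr)>(1-z)\Bigl(n-\frac12\Bigr)>n-\frac12-\frac k2\ge n-k .
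\]
The bipartite matching polytope is integral, so $H(u)$ has a matching that is at least as large.
\end{proof}

\subsection{Finding the utility vector}

The coefficients of $P(u)$ may be irrational, and their magnitudes may require exponentially many bits. The slack $\delta$ in $y_i$ allows us to truncate them.

\begin{lemma}\label{lem:eval}
For rational $u$, the vector $F(u)$ can be computed to within $2^{-q}$ in time polynomial in $q$ and in the lengths of $u$ and of the instance.
\end{lemma}

\begin{proof}
Let $\eta=2^{-\beta}$ and $\kappa=(n+1)\eta/\delta$, where $\beta=q+O(\log n)$ is an integer chosen so that $\kappa\le2^{-q-2}$.

Set to zero every variable $x_{ja}$ with $L_{ja}(u)>1/\eta$. This condition is tested by comparing rational exponents with $\beta$. For the remaining variables, all coefficients are at most $2^\beta$. In polynomial time we can therefore replace each coefficient $K_{ij}^a(u)$ and $L_{ja}(u)$ by a rational upper bound with additive error at most $\eta$. A coefficient smaller than $\eta$ is simply replaced by $\eta$. The result is a polytope $\widetilde P\subseteq P(u)$ with a description of polynomial length.

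Let $x\in P(u)$. By \eqref{eq:P2}, each row of $x$ sums to at most $1$, and the entries set to zero sum to at most $\eta$ in each row. Let $x'$ be obtained by zeroing these entries and multiplying the others by $1-\kappa$. Then
\[
y_i(x')\ge\delta+(1-\kappa)\bigl(y_i(x)-\delta-\eta\bigr)\ge(1-\kappa)y_i(x)+n\eta .
\]
With the rounded coefficients, the left-hand side of \eqref{eq:P1} at $x'$ is at most $(1-\kappa)(y_i(x)+n\eta)\le y_i(x')$. The left-hand side of \eqref{eq:P2} is at most $(1-\kappa)(1-\delta+\eta)\le1-\delta$, because $\kappa(1-\delta)\ge\eta$. Hence $x'\in\widetilde P$.

So the maximum of $y_t$ over $\widetilde P$ is within a factor $1-\kappa$ of its maximum over $P(u)$. Their logarithms differ by at most $2\kappa\le2^{-q-1}$. We compute the first maximum by linear programming, and approximate its logarithm to within $2^{-q-1}$.
\end{proof}

\begin{lemma}\label{lem:find}
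One can compute in polynomial time a rational vector $u$ such that, if $\OPT\le z$, then $F(u)\ge u-\one$.
\end{lemma}

\begin{proof}
Let $R$ be the least power of two with $R\ge2+\max_{i,j,a}|c_{ij}^a|$. Define $f:[-R,R]^N\to[-R,R]^N$ by
\[
f_t(u):=\max\bigl\{-R,\ \min\{R,\ F_t(u)+\tfrac12\}\bigr\}.
\]
This map is nonexpansive by Lemma~\ref{lem:F}(a), and Lemma~\ref{lem:eval} provides an oracle for it. After rescaling the cube by $R$, Theorem~\ref{thm:fixed} gives in polynomial time a point $u$ with $\|f(u)-u\|_\infty\le1/4$.

Suppose that $(A,u^*)$ is a complete allocation with envy at most $z$. Then $u^*_j-u^*_i\le z-c_{ij}^{A_j}\le R-1$ for all $i,j$. Translating so that $u^*_1=0$, we may assume that $\|u^*\|_\infty\le R-1$. By Lemma~\ref{lem:F}(b), $F(u^*)=u^*$.

Let $D=\max_i(u^*_i-u_i)$, and let $t$ attain this maximum. From $u\ge u^*-D\one$ and Lemma~\ref{lem:F}(a) we get $F_t(u)\ge u^*_t-D=u_t$. Hence
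\[
u_t+\tfrac14\ \ge\ f_t(u)\ \ge\ \min\{R,\ u_t+\tfrac12\}.
\]
This forces $u_t\ge R-1/4>u^*_t$, so $D<0$.

Consequently, for every $i$ we have $u_i>u^*_i\ge-R+1$, and so $f_i(u)\ge u_i-1/4>-R$. The lower truncation in $f_i(u)$ is therefore inactive, and $F_i(u)+1/2\ge f_i(u)\ge u_i-1/4$.
\end{proof}

\subsection{The algorithm}\label{sec:assemble}

We now return to a fixed unit of money, chosen so that all $c_{ij}^a$ are integers. Let $W=\max\{1,\max_{i,j,a}|c_{ij}^a|\}$. Taking $u=0$ shows that $\OPT\le W$. Put $\rho=2n(r+1)/k$.

\begin{algorithm}[ht]
\caption{Approximate Minimum Envy}\label{alg:main}
\begin{algorithmic}[1]
\For{$z=2^\nu/(2n\rho)$, $\nu=0,1,2,\dots$, up to the first value with $z\ge W$}
\State Multiply a copy of the numbers $c_{ij}^a$ by $k/(2nz)$.
\State For this copy, compute $u$ by Lemma~\ref{lem:find}, and a maximum matching $A$ in $H(u)$.
\State If $|A|>n-k$, record $A$ with optimal payments for the unscaled instance (Lemma~\ref{lem:macc}).
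\EndFor
\State Return a recorded allocation of least envy.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:main} has $O(\log(nW))$ iterations, and each takes polynomial time.

Consider an iteration with $z\ge\OPT$. By Lemmas~\ref{lem:find} and~\ref{lem:round}, it records an allocation that leaves out fewer than $k$ owners. The envy of this allocation is at most $r+1$ in the scaled unit, which is $\rho z$ in the original unit.

If $\OPT=0$, the first iteration records an allocation with envy at most $1/(2n)$. By Lemma~\ref{lem:macc} this envy has denominator at most $n$, so it is $0$.

If $\OPT>0$, the same lemma gives $\OPT\ge1/n$. Some iteration then has $\OPT\le z\le2\,\OPT$, so the output has envy at most $2\rho\,\OPT$. Finally, $r+1\le5+2\log n\le7\log n$, which gives $2\rho\le28(n/k)\log n$.
\end{proof}

The guarantee improves when swaps are strictly unprofitable, and it weakens gradually when they are profitable.

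\begin{corollary}\label{cor:margin}
For an arbitrary instance, let $\sigma=\frac12\min_{i\ne j}(e_{ij}+e_{ji})$, which may be negative. One can decide in polynomial time whether $\OPT\le\sigma$.
\begin{enumerate}
\item[(a)] If $\OPT\le\sigma$, a complete allocation with envy exactly $\OPT$ can be found in polynomial time.
\item[(b)] Otherwise, for each $k\in\{1,\dots,n\}$, one can find in polynomial time an allocation that leaves out fewer than $k$ owners and has envy at most $\sigma+28(n/k)(\log n)(\OPT-\sigma)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Subtracting a number $\tau\le\sigma$ from all $c_{ij}^a$ with $i\ne j$ preserves \eqref{eq:swap}. It lowers the envy between any two distinct owners by $\tau$. For $0\le\tau\le\sigma$, Theorem~\ref{thm:main} with $k=1$ therefore decides whether $\OPT\le\tau$, and finds a witness if so. If $\sigma<0$, then $\OPT>\sigma$ trivially.

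For (a), scale the data to integers and run a binary search on $[0,\sigma]$ until the interval is shorter than $1/n^2$. Distinct fractions with denominators at most $n$ differ by at least $1/n^2$. So the assignment found at the upper end, with the payments of Lemma~\ref{lem:macc}, is optimal.

For (b), apply Theorem~\ref{thm:main} with $\tau=\sigma$. The modified instance has optimum at most $\OPT-\sigma$.
\end{proof}

\begin{remark}\label{rem:ratio}
The proof also covers part of the ratio model of \cite{KGS}. Suppose that the owners agree on positive entitlements $w_j$, and put $u_j=(v_j(A_j)+p_j)/w_j$. The ratio-envy of $i$ toward $j$ is then $c_{ij}^{A_j}+u_j-u_i$, where $c_{ij}^a=(v_i(a)-v_j(a))/w_j$. Inequality \eqref{eq:swap} becomes $(w_i-w_j)(v_i(a)-v_j(a))\ge0$. So Theorem~\ref{thm:main} holds for ratio-envy if an owner with a larger entitlement always values each new apartment at least as much as an owner with a smaller one.
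\end{remark}

\section{Hardness of Minimizing Envy}\label{sec:hardness}

All the instances constructed in this section, except in Remark~\ref{rem:sharp}, are basic and attached.

\subsection{Rings and rules}

A \emph{ring} of length $d$ has $d$ owners and $d$ new apartments, both indexed modulo $d$. The \emph{favorite} apartments of owner $t$ are $t$ and $t+1$. For $d\ge2$ there are exactly two ways to give every owner a favorite: in \emph{state} $s\in\{0,1\}$, each owner $t$ receives apartment $t+s$. For $d=1$ the two states coincide.

Given several disjoint rings, a \emph{rule} is a requirement of the form
\[
\text{``if the ring of $j$ is in state $s$, then } u_j\le u_i+b\text{''},
\]
where $b$ is an integer and $i,j$ are owners in different rings. We call $j$ the \emph{subject} and $i$ the \emph{observer}. The rule is \emph{active} if its premise holds. If the ring of $j$ has length one, it is always active. We require that the subjects of two rules with the same observer have no favorite apartment in common.

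Let $C$ bound all the values $|b|$, and let $B\ge C$ be positive. We build an instance as follows.
\begin{itemize}
\item Each owner values her favorite apartments at $2B$.
\item For each rule, the observer $i$ assigns value $B$ to the apartment that the subject $j$ holds in state $s$. In addition, $e_{ij}=B-b$.
\item All other values of new apartments, and all other $e_{ij}$, are $0$.
\end{itemize}
The old apartments have values $v_i(o_j)=2B-e_{ij}\ge0$. Since all $e_{ij}$ are nonnegative, the instance is attached.

\begin{lemma}\label{lem:rules}
Let $z\ge0$.
\begin{enumerate}
\item[(a)] Choose a state for each ring, and a vector $u$ that satisfies all active rules. Suppose that $\max u-\min u\le B-C$, and that $|u_i-u_j|\le z$ for consecutive owners in a ring. Then the resulting allocation has envy at most $z$.
\item[(b)] Consider an allocation with envy at most $z<B/n$. Let $T$ be a union of rings such that no rule joins an owner in $T$ to an owner outside $T$. Suppose that all owners in $T$ are served and all apartments in $T$ are assigned. Then every ring in $T$ is in one of its states, and every active rule in $T$ holds up to an additive error $z$.
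\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the ring of $j$ is in one of its states, and let $i\ne j$. The envy of $i$ toward $j$ is $u_j-u_i+v_i(A_j)+e_{ij}-2B$. There are three cases.
\begin{enumerate}
\item[(i)] $A_j$ is a favorite of $i$. Then $i$ and $j$ are consecutive in a ring and $e_{ij}=0$, so the envy is $u_j-u_i$.
\item[(ii)] Some active rule has subject $j$ and observer $i$. Then the envy is $u_j-u_i-b$.
\item[(iii)] Neither holds. If an inactive rule has subject $j$ and observer $i$, then $v_i(A_j)=0$, because no other rule with observer $i$ involves a favorite of $j$. If there is no such rule, then $e_{ij}=0$ and $v_i(A_j)\le B$. Either way, the envy is at most $u_j-u_i-(B-C)$.
\end{enumerate}
Part (a) follows.

For (b), recall that $e_{ij}\ge0$. Hence $v_i(A_j)+p_j\le v_i(A_i)+p_i+z$ for all served $i,j$. Summing along a permutation shows that reassigning the assigned apartments among the served owners raises the total value by at most $nz<B$.

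Suppose that some owner in $T$ does not hold a favorite, so that her apartment is worth at most $B$ to her. Put every ring of $T$ in state $0$. The outside owners who held apartments of $T$ take the outside apartments vacated by owners of $T$; the two numbers are equal. These outside owners lose nothing, as they value all apartments of $T$ at $0$. No owner in $T$ loses, and one gains at least $B$. This is a contradiction.

So every ring in $T$ is in one of its states, and case (ii) gives the claim about the rules.
\end{proof}

A \emph{max-atom} is a constraint $u_i\le\max(u_j,u_{j'})+b$. If $i$ forms a ring of length one, we implement it by a new ring of length two. We pick an owner $g$ of this ring and add three rules:
\[
u_i\le u_g+b\ \text{ always},\qquad
u_g\le u_j\ \text{ in state }0,\qquad
u_g\le u_{j'}\ \text{ in state }1 .
\]
If $j=j'$, we use a ring of length one and omit the third rule.

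If the max-atom holds, we can satisfy the rules by giving the new owners utility $\max(u_j,u_{j'})$ and choosing the appropriate state. Conversely, if the active rules hold up to an error $z$, the max-atom holds up to an error $2z$.

Deciding whether a system of max-atoms is satisfiable is polynomial-time equivalent to solving mean-payoff games \cite{MSS,BNR,AM}. The next proposition therefore explains why a result such as Theorem~\ref{thm:fixed} enters our algorithm.

\begin{proposition}\label{prop:mpg}
A system of $\nu'$ max-atoms in $\nu$ real variables can be converted in polynomial time into a basic attached instance with at most $\nu+2\nu'$ owners, which has an EF allocation if and only if the system is satisfiable.
\end{proposition}

\begin{proof}
Use a ring of length one for each variable, and implement each max-atom as above. Let $C\ge1$ bound the absolute values of the constants, and take $B=\nu C$. By Lemma~\ref{lem:rules}(b) with $z=0$, an EF allocation gives a solution of the system.

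Conversely, take a solution and sort its values. If two consecutive values differ by more than $C$, lower all the values above this gap until it equals $C$. This preserves every satisfied inequality $u_i\le u_j+b$ with $|b|\le C$. Hence some solution has range at most $(\nu-1)C=B-C$, and Lemma~\ref{lem:rules}(a) with $z=0$ gives an EF allocation.
\end{proof}

\subsection{The lower bound}

In a long ring, small differences between consecutive owners can add up to a large difference between opposite owners. This creates the approximation gap.

\begin{theorem}\label{thm:hard}
Fix rational numbers $\alpha\ge0$ and $\gamma>0$ with $\alpha+\gamma<1$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always returns an allocation that leaves out fewer than $n^\alpha$ owners and has envy at most $n^{1-\alpha-\gamma}\cdot\OPT$. This holds even for basic attached instances whose valuations are integers bounded by a polynomial in $n$.
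\end{theorem}

\begin{proof}
We reduce from 3-SAT. Let $s$ be the total number of variables and clauses, which we may assume is large. Put $\ell=s^{\lceil1/\gamma\rceil}$.

\emph{One block.} A block has a reference owner $*$, who forms a ring of length one. For each variable $\xi$ it has a ring of length $2\ell$. Owner $0$ of this ring represents the literal $\xi$, and owner $\ell$ represents $\bar\xi$. State $1$ means that $\xi$ is true. We add the rules
\[
u_{\xi}\le u_*-\ell\ \text{ in state }0,\qquad\qquad u_{\bar\xi}\le u_*-\ell\ \text{ in state }1 .
\]
Thus a false literal must have low utility. The two subjects have disjoint favorites, since $\ell\ge2$.

For each clause $\lambda_1\vee\lambda_2\vee\lambda_3$, add an owner $w$ in a ring of length one, and implement the max-atoms
\[
u_*\le\max(u_{\lambda_1},u_w),\qquad\qquad u_w\le\max(u_{\lambda_2},u_{\lambda_3}).
\]
Each clause adds at most five owners, so a block has $n_0\le3\ell s$ owners.

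\emph{The instance.} Take $q$ disjoint blocks, where $q$ is the least integer with $q^{1-\alpha}\ge2n_0^\alpha$. Then $n=qn_0$ is polynomial in $s$, and $q\ge2n^\alpha$. Use $C=\ell$ and $B=n\ell$.

By the minimality of $q$ we have $q^{1-\alpha}\le4n_0^\alpha$, so $n^{1-\alpha}\le4n_0$. Since $\ell^\gamma\ge s$, for large $s$ we get
\begin{equation}\label{eq:gap}
n^{1-\alpha-\gamma}\le n^{(1-\alpha)(1-\gamma)}\le(12\ell s)^{1-\gamma}\le12\,\ell s^{-\gamma}<\ell/5 .
\end{equation}

\emph{If the formula is satisfiable, then $\OPT\le1$.} In every block, set the states of the variable rings according to a satisfying assignment, and put $u_*=0$. Give each owner in a variable ring a utility equal to minus her distance, along the ring, from the owner of the true literal. True literals then have utility $0$, and false literals have utility $-\ell$.

Put $u_w=\max(u_{\lambda_2},u_{\lambda_3})$ for each clause. All max-atoms now hold, and we set the rings that implement them as described above. All utilities lie in $[-\ell,0]$, and $\ell\le B-C$. So Lemma~\ref{lem:rules}(a) applies with $z=1$.

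\emph{If the formula is unsatisfiable, the envy is at least $\ell/5$.} Suppose that some allocation leaves out fewer than $n^\alpha$ owners and has envy $z<\ell/5$. Since $m=n$, fewer than $n^\alpha$ apartments are unassigned. As $q\ge2n^\alpha$, there is a block whose owners are all served and whose apartments are all assigned. Lemma~\ref{lem:rules}(b) applies to this block, because $z<\ell=B/n$.

The states of its variable rings define a truth assignment, which falsifies some clause. The three literals of that clause have utility at most $u_*-\ell+z$. Its two max-atoms hold up to an error $2z$ each. Hence $u_*\le u_*-\ell+5z$, which contradicts $z<\ell/5$.

By \eqref{eq:gap}, an algorithm as in the statement would return envy below $\ell/5$ exactly when the formula is satisfiable.
\end{proof}

\begin{remark}\label{rem:sharp}
The construction also shows that approximate swap-stability is not enough for deciding envy-freeness. Raise $v_i(o_j)$ by $1$ for all $i\ne j$. The envy between any two distinct owners drops by $1$, so an EF allocation now exists exactly when the formula is satisfiable. Yet no swap of old apartments gains more than $2$ in total, and $B$ may be taken exponentially large.
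\end{remark}

\section{Conclusions and Future Work}

When no two owners want to trade their old apartments, the existence of envy-free improvements can be decided in polynomial time. On this domain, the minimum envy can be approximated within $O(n\log n)$, but not within $n^{1-\gamma}$ unless $\mathrm{P}=\mathrm{NP}$. Leaving out any fixed positive fraction of the owners brings the factor down to $O(\log n)$.

Our lower bound concerns the case in which at most $n^\alpha$ owners are left out, with $\alpha<1$. It does not show that the logarithm is necessary.

\begin{open}
For swap-stable instances and fixed $\varepsilon>0$, can one serve $(1-\varepsilon)n$ owners with envy $O(\OPT)$ in polynomial time?
\end{open}

The known running times for Theorem~\ref{thm:fixed} are polynomials of high degree, so Algorithm~\ref{alg:main} is at present of theoretical interest. Proposition~\ref{prop:lp} is practical, but it covers only exact envy-freeness without ties or surplus apartments. A fast implementation of the general case would be useful. It also remains to find an analogue of swap-stability for the ratio model with subjective entitlements, where envy no longer depends only on differences of utilities.

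\end{document}
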